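# A Short Proof of the Asymptotic Leakage Theorem for One-Try Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker observes $n$ independent executions of a system with finitely many secrets and observables, all run on the same secret, and then makes one guess. Boreale, Pampaloni and Paolini proved that the optimal error probability converges exponentially fast to a value determined by the prior and by which rows of the channel matrix coincide, and gave explicit two-sided bounds. We give a short, self-contained proof of their theorem. Once observation sequences are grouped by type, the multinomial theorem shows that each type has more than exponentially small probability under at most one of the distinct rows. A maximum over rows can then be replaced by a sum, and both bounds follow together. The proof uses no Kullback-Leibler divergence, concentration inequality, decision regions or union bound over pairs of secrets. It holds for every prior and every $n\ge 0$, and covers all the rates given by those authors.

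**Keywords:** quantitative information leakage, Bayes risk, repeated observations, types, Bhattacharyya coefficient.

## 1 Introduction

Quantitative models of information leakage treat a program or protocol as a noisy channel from secrets to observables. If the attacker is allowed a single guess, the relevant measure of security is the probability that this guess is wrong [12]. In many applications the system runs several times on the same secret, so one needs to know how this probability changes as observations accumulate.

Boreale, Pampaloni and Paolini [3] answered this question for finite systems and conditionally independent executions. Call two secrets indistinguishable when their rows in the channel matrix agree, and let $E$ be the sum, over the indistinguishability classes, of the largest prior probability in each class. Their main theorem says that the optimal error probability satisfies

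$$1-E\;\le\;P_e(n)\;\le\;1-E\cdot\bigl(1-(n+1)^{|\mathcal O|}\,2^{-n\epsilon}\bigr).$$

Here $\mathcal O$ is the set of observables and $\epsilon>0$ depends only on the rows. The upper bound is asserted for $n$ beyond a threshold $n_0$ that depends on the prior. The proof shows that Kullback-Leibler (KL) neighbourhoods of the rows have high probability, and that for $n\ge n_0$ they lie inside the acceptance regions of the optimal rule.

In this paper we derive the theorem, with no threshold, from the multinomial theorem. Consider the matrix that gives the probability of each type (vector of symbol counts) under each distinct row. Its rows sum to 1, and the success probability is the sum of its weighted column maxima. The geometric mean of two entries in one column is a single term of a multinomial expansion, and the whole expansion is at most $2^{-n\epsilon}$. So each column has at most one entry above $2^{-n\epsilon}$, and its weighted maximum is close to its weighted sum. Adding up the columns gives the theorem.

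*Related work.* Two other routes to such bounds are known. The first reduces multiple hypothesis testing to binary tests, and bounds each of these using the coefficient of Bhattacharyya [2,7] or of Chernoff [5,6]. See Leang and Johnson [10], Sason and Verdú [11, Theorem 15] and, recently, Balsubramani [1, Lemma E.1]. This is the shortest earlier route that we know. It produces a factor that grows with the number of classes, so a further argument is needed to reach the statement above. Remark 2 compares the two proofs step by step.

The second route is the method of types. The closest work here is by Wu, Wagner, Issa and Suh [14, proof of Lemma 2]. They bound the probability of misidentifying a row by $(n+1)^{|\mathcal O|}2^{-nC}$, where $C$ is the least Chernoff information between distinct rows. They partition the types according to the nearest row in KL divergence, apply the large-deviation estimate for a type class, and invoke a further lemma that identifies a constrained minimum of the divergence with $C$. Our Lemma 1 is an elementary substitute for these three steps. Taylor, Vippathalla and Coon [13] extend the results of [14] to other leakage measures.

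Our ingredients are classical. Bounding a minimum by a geometric mean goes back to the Bhattacharyya and Chernoff bounds, and Köpf and Smith [8] grouped observations by type to bound min-entropy leakage; see also [9]. In view of [11,14], neither the removal of $n_0$ nor the rate $C$ is a new result. The contribution is the shorter argument.

*Structure of the paper.* Section 2 fixes notation and Section 3 recalls the model. Section 4 proves the theorem and then discusses rates. Section 5 gives an example and Section 6 concludes. References to numbered results of [3] are to the conference version; a journal version appeared as [4].

## 2 Notations and Preliminaries

Let $\mathcal O$ be a finite nonempty set. Logarithms are in base 2, and $0^0=1$. The *type* of a sequence $x\in\mathcal O^n$ is the vector $k$ in which $k(o)$ counts the occurrences of $o$ in $x$. Let $\mathcal T_n$ be the set of types of sequences of length $n$. Each count lies in $\{0,\dots,n\}$, so $|\mathcal T_n|\le(n+1)^{|\mathcal O|}$. There are $\binom nk=n!/\prod_o k(o)!$ sequences of type $k$.

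For $u:\mathcal O\to[0,\infty)$ and $k\in\mathcal T_n$, put

$$u[k]\;\triangleq\;\binom nk\prod_{o\in\mathcal O}u(o)^{k(o)}.$$

In this notation the multinomial theorem reads

$$\sum_{k\in\mathcal T_n}u[k]\;=\;\Bigl(\sum_{o\in\mathcal O}u(o)\Bigr)^{n}.\tag{1}$$

The *Bhattacharyya coefficient* of two probability distributions $q,q'$ on $\mathcal O$ is

$$B(q,q')\;\triangleq\;\sum_o\sqrt{q(o)q'(o)}\;=\;1-\tfrac12\sum_o\Bigl(\sqrt{q(o)}-\sqrt{q'(o)}\Bigr)^2 .\tag{2}$$

The last expression shows that $B(q,q')<1$ whenever $q\ne q'$.

## 3 Error Probability and Indistinguishability

We use the model of [3]. An *information hiding system* has a finite set $\mathcal S$ of secrets with a prior $p$, a finite set $\mathcal O$ of observables, and a row $p(\cdot|s)$ for each secret $s$. Each row is a probability distribution on $\mathcal O$. A secret $s$ is drawn from $p$, and the attacker then sees $x=(o_1,\dots,o_n)$ with probability $p(x|s)=\prod_{t=1}^n p(o_t|s)$.

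A guessing function $g:\mathcal O^n\to\mathcal S$ succeeds with probability $\sum_x p(g(x))\,p(x|g(x))$. The best choice, the maximum a posteriori rule, maximizes each summand separately.

**Definition 1 (error probability).** *The optimal success and error probabilities after $n$ observations are*

$$P_{succ}(n)\triangleq\sum_{x\in\mathcal O^n}\max_{s\in\mathcal S}\,p(s)\,p(x|s),\qquad P_e(n)\triangleq1-P_{succ}(n).$$

**Definition 2 (indistinguishability).** *Two secrets are indistinguishable if their rows are equal. We write $C_1,\dots,C_K$ for the resulting classes and $q_i$ for the common row of $C_i$, and we set*

$$p_i^*\triangleq\max_{s\in C_i}p(s),\qquad E\triangleq\sum_{i=1}^K p_i^*.$$

## 4 Bounds and Convergence

*Main result.* The following is Theorem 1 of [3], without the restriction $n\ge n_0$.

**Theorem 1.** *There is $\epsilon>0$, depending only on the rows $q_1,\dots,q_K$, such that for every prior and every $n\ge0$*

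$$1-E\;\le\;P_e(n)\;\le\;1-E\cdot r(n),\qquad\text{where } r(n)=1-(n+1)^{|\mathcal O|}\,2^{-n\epsilon}.$$

*In particular, $P_e(n)$ converges exponentially fast to $1-E$. One may take any $\epsilon>0$ satisfying*

$$B(q_i,q_j)\le2^{-\epsilon}\quad\text{for all } i\ne j.\tag{3}$$

An $\epsilon$ satisfying (3) exists by (2), since there are finitely many rows $q_i$ and they are distinct. Fix one. The proof needs a single lemma.

**Lemma 1.** *For each $k\in\mathcal T_n$, at most one index $i$ has $q_i[k]>2^{-n\epsilon}$.*

*Proof.* Let $i\ne j$ and $u(o)=\sqrt{q_i(o)q_j(o)}$. One term of the sum in (1) is at most the whole sum, so

$$\sqrt{q_i[k]\,q_j[k]}\;=\;u[k]\;\le\;B(q_i,q_j)^n\;\le\;2^{-n\epsilon}.$$

Hence $q_i[k]$ and $q_j[k]$ cannot both exceed $2^{-n\epsilon}$. ∎

*Proof (of Theorem 1).* If $x$ has type $k$ and $s\in C_i$, then $p(x|s)=\prod_o q_i(o)^{k(o)}$. Grouping the sequences in Definition 1 by type therefore gives

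$$P_{succ}(n)=\sum_{k\in\mathcal T_n}\max_i\,p_i^*\,q_i[k].$$

For each $k$ we have

$$\sum_i p_i^*\bigl(q_i[k]-2^{-n\epsilon}\bigr)\;\le\;\max_i\,p_i^*\,q_i[k]\;\le\;\sum_i p_i^*\,q_i[k].\tag{4}$$

Indeed, by Lemma 1 the sum on the left has at most one positive term, and that term is at most the maximum. Now add (4) over $k$. Since $\sum_k q_i[k]=1$ by (1), we get

$$E\bigl(1-|\mathcal T_n|\,2^{-n\epsilon}\bigr)\;\le\;P_{succ}(n)\;\le\;E.\tag{5}$$

As $|\mathcal T_n|\le(n+1)^{|\mathcal O|}$, these are the claimed bounds. They differ by at most $(n+1)^{|\mathcal O|}2^{-n\epsilon}=O(2^{-n\epsilon/2})$, so the convergence is exponential. ∎

The proof is complete at this point. The rest of the section compares it with the pairwise argument and recovers the refinements given in [3].

*Remark 1.* Inequality (5) contains the exact number of types, $|\mathcal T_n|=\binom{n+|\mathcal O|-1}{|\mathcal O|-1}$, as in [3, Remark 1]. Also, suppose that (3) holds only for pairs in a nonempty set $I$ of indices. Then Lemma 1 holds within $I$, and the left inequality of (4) holds with the sum restricted to $I$. This gives $P_e(n)\le1-(\sum_{i\in I}p_i^*)\,r(n)$ for all $n$, which is the bound of [3, Proposition 2].

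*Remark 2 (on the pairwise argument).* Put $w_i=p_i^*\,p(x|s)$ for $s\in C_i$. The pairwise route to Theorem 1 has four steps.

1. Prove that $\sum_i w_i-\max_i w_i\le\sum_{i<j}\min(w_i,w_j)$.
2. Bound each minimum by a geometric mean and sum over $x$, obtaining $\sqrt{p_i^*p_j^*}\,B(q_i,q_j)^n$.
3. Bound the sum of the weights $\sqrt{p_i^*p_j^*}$, obtaining $E-P_{succ}(n)\le\frac{K-1}{2}E\,2^{-n\epsilon}$.
4. Replace $\frac{K-1}{2}$ by $(n+1)^{|\mathcal O|}$, although $K$ may be arbitrarily large for given $n$ and $|\mathcal O|$.

The last step requires either shrinking $\epsilon$ according to $K$, which gives up the rate, or proving that $K$ is small whenever $r(n)>0$. Our proof keeps the geometric mean of step 2, applied to one type at a time. It replaces the other three steps by (4). The priors never enter the estimate in Lemma 1, and the factor in the theorem appears directly as the number of summands.

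The gain is in the proof and not in the constants. If $r(n)>0$, each row has a type with $q_i[k]\ge1/|\mathcal T_n|>2^{-n\epsilon}$. By Lemma 1 these types are distinct, so $K\le|\mathcal T_n|$. The bound in step 3 is thus numerically at least as good whenever ours is nontrivial.

*Rate of convergence.* Assume $K\ge2$. Call a real number $\epsilon>0$ *achievable* if the bounds of Theorem 1 hold with this $\epsilon$ for all priors and all $n\ge0$. Put

$$\delta\triangleq\min_{i\ne j}\|q_i-q_j\|_1,\qquad C\triangleq\min_{i\ne j}\Bigl(-\log\inf_{0<\lambda<1}\sum_o q_i(o)^\lambda q_j(o)^{1-\lambda}\Bigr).$$

Thus $C\in(0,\infty]$ is the least Chernoff information between distinct rows.

**Proposition 1.** *Let $K\ge2$. A real number $\epsilon>0$ is achievable if (a) $\epsilon\le\delta^2/(8\ln2)$, or if (b) $\epsilon\le C$.*

*Proof.* (a) Let $i\ne j$ and $B=B(q_i,q_j)$. Write $|q_i-q_j|=|\sqrt{q_i}-\sqrt{q_j}|\,(\sqrt{q_i}+\sqrt{q_j})$. The Cauchy-Schwarz inequality gives $\delta^2\le(2-2B)(2+2B)$. Hence

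$$B\le\sqrt{1-\delta^2/4}\le e^{-\delta^2/8}\le2^{-\epsilon},$$

which is (3).

(b) Let $i\ne j$, $0<\lambda<1$ and $u(o)=q_i(o)^\lambda q_j(o)^{1-\lambda}$. By (1),

$$\min(q_i[k],q_j[k])\;\le\;q_i[k]^\lambda q_j[k]^{1-\lambda}\;=\;u[k]\;\le\;\Bigl(\sum_o u(o)\Bigr)^n.$$

Taking the infimum over $\lambda$ bounds the left side by $2^{-n\epsilon}$. So the conclusion of Lemma 1 holds, and this is the only property of $\epsilon$ used to derive (5). ∎

Part (a) contains [3, Proposition 1], which gives $\epsilon<\delta^2/(16\ln2)$ in general and $\epsilon<\delta^2/(8\ln2)$ when the $p_i^*$ are all equal. When all $p_i^*$ are positive, $C$ is known to be the exact exponent [10,14]. We neither use nor reprove that converse.

## 5 An Example

The instance of the Crowds protocol analysed in [3, Section 5] has 20 secrets and 20 observables. Its matrix has $0.468$ on the diagonal and $0.028$ elsewhere. All rows are distinct, so $E=1$ for every prior. For $i\ne j$,

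$$B(q_i,q_j)=2\sqrt{0.468\cdot0.028}+18\cdot0.028<0.733<2^{-0.448}.$$

Theorem 1 therefore applies with $\epsilon=0.448$, compared with about $0.14$ in [3]. By (5),

$$P_e(225)\le\binom{244}{19}\,2^{-100.8}<0.01$$

for every prior. In [3] the same guarantee is obtained at $n=1000$.

## 6 Conclusion

For finite systems with conditionally independent executions, the theorem of Boreale, Pampaloni and Paolini follows from two applications of the multinomial theorem. Applied to the geometric mean of two rows, it shows that no type is likely under both. Applied to a single row, it evaluates the sums on the two sides of (4). The resulting bounds hold for all priors and all $n$, and a weighted geometric mean gives the Chernoff rate by the same argument.
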